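\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[left=2.8cm,right=2.8cm,top=2.5cm,bottom=2.5cm]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}

\title{\large\textbf{How much can a data-dependent estimator of loss save?\\
Sharp minimax bounds for a restricted normal mean}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the simultaneous estimation, under Rukhin-type losses, of a normal mean $\theta\in\Theta\subset\R^d$ and of the incurred squared error $L$, the variance being known. Allard and Marchand proved that a constant report of $L$ is minimax in problems where a least favourable sequence of priors has constant Bayes estimates of loss. We determine how much a data-dependent report can save without this property.

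Let $R$ be the minimax risk under squared error. Under Rukhin's original loss, the best value with a constant report is $2\sqrt R$. For every star-shaped $\Theta$, in every dimension, we show that the saving is at most $\min\{12,\,C/\sqrt{\log(2+R)}\}$ with $C$ absolute. Simplices attain the order $1/\sqrt{\log R}$. Over all Rukhin-type losses with a nonnegative generator and all star-shaped sets, the largest relative saving has exact order $R^{-1/3}$ as $R\to\infty$. Finally, for a smooth nonnegative generator with negative second derivative and a convex $\Theta$ with nonempty interior, the saving is zero if and only if $\Theta$ contains arbitrarily large balls.
\end{abstract}

\section{Introduction}

An estimate is usually accompanied by a statement of its accuracy. The simplest such statement is the maximum risk, a number fixed before the data are seen. Loss estimation asks whether one does better by letting the statement depend on the data. For a normal mean and a squared error assessment of the report, \citet{Johnstone1988} showed that the constant report is minimax, and that it is inadmissible in five or more dimensions. The subsequent literature is reviewed by \citet{FW2012}. \citet{Rukhin1988} proposed losses that score the estimate and the report together.

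\citet{AM2023} obtained minimax solutions under these losses. Their Theorem 7 starts from an extended Bayes estimator with constant risk, and requires that the Bayes estimates of loss along the sequence of priors do not depend on the data. It concludes that a constant report is minimax. They verify the requirement with conjugate priors in normal, Gamma, Poisson and negative binomial models, in each case without restrictions on the parameter.

We ask how far this conclusion extends. We work with a normal mean restricted to a set $\Theta$, where conjugate priors are no longer available and the minimax risk $R$ under squared error is generally unknown. It turns out that exact minimaxity of a constant report is fragile: it fails under Rukhin's loss for every bounded convex set with nonempty interior. Our main finding is that it nevertheless holds on all star-shaped sets up to an \emph{additive} error that tends to zero as $R\to\infty$, although the minimax value itself grows like $2\sqrt R$. The worst-case error has exact order $1/\sqrt{\log R}$.

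The closest published results for general sets concern rates. \citet{Neykov2023} determined $R$ up to a constant factor for convex sets, \citet{PN2024} treated star-shaped sets, and \citet{MVS2024} converted lower bounds on risks into lower bounds on quantiles, again up to constant factors. Such bounds give the minimax value under Rukhin's loss up to a constant factor, and so leave room for a saving of order $\sqrt R$.

Our proofs combine several known devices. We split the observation by adding noise \citep{Nemirovski2000} and apply $Q$-aggregation \citep{DRZ2012}. Enlarging by isoperimetry the set on which a procedure succeeds is an idea from information theory \citep{AGK1976}, and \citet{TZ2004} used Gaussian isoperimetry to compare decoding errors at nearby noise levels. The simplex examples use spike priors of the kind familiar from sparse estimation \citep{DJ1994}.

Section 2 fixes the notation. Section 3 shows how to turn an estimator which is sometimes unusually accurate into one with a smaller quadratic risk. Section 4 contains the lower bound for Rukhin's loss, the matching example, and an example showing that the bound fails for sets that are not star-shaped. Section 5 treats general Rukhin-type losses and characterizes the convex sets on which a constant report is exactly minimax. Two technical lemmas are proved in the Appendix.

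\section{Definitions and preliminaries}

We observe $X\sim N_d(\theta,I_d)$, where $\theta$ belongs to a set $\Theta\subset\R^d$ with at least two points. The first-stage loss is $L=\|\hat\theta-\theta\|^2$. A known variance $\sigma^2$, with $L=\|\hat\theta-\theta\|^2/\sigma^2$, reduces to this case by rescaling. We set
\[
R=R(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}\E_\theta\|\hat\theta-\theta\|^2\in(0,d],
\qquad
R_1=\inf_{\hat\theta}\sup_{\theta\in\Theta}\E_\theta\|\hat\theta-\theta\|.
\]
The set $\Theta$ is \emph{star-shaped} if, after a translation, $c\Theta\subset\Theta$ for all $c\in[0,1]$. We always take this translation as made. Convex sets are star-shaped, as are sets of sparse vectors or of low-rank matrices.

Let $\mathcal H$ be the class of nonnegative, increasing, concave and differentiable functions on $(0,\infty)$, extended to $0$ by continuity. The Rukhin-type loss with generator $h\in\mathcal H$ assigns to an estimate $\hat\theta$ and a report $\hat L>0$ the value
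\begin{equation}\label{W}
W_h=h(\hat L)+h'(\hat L)(L-\hat L)\ \ge\ h(L).
\end{equation}
The inequality follows from concavity. The choice $h(y)=2\sqrt y$ gives Rukhin's loss $\hat L^{-1/2}L+\hat L^{1/2}$.

With a constant report $\hat L=y$, the smallest maximum risk is $h(y)+h'(y)(R-y)$. This is minimized at $y=R$, where it equals $h(R)$.

\begin{definition}
The minimax value and the saving are
\[
M_h(\Theta)=\inf_{(\hat\theta,\hat L)}\sup_{\theta\in\Theta}\E_\theta W_h,
\qquad G_h(\Theta)=h(R)-M_h(\Theta)\ge0 .
\]
For Rukhin's loss we write $M$ and $G=2\sqrt R-M$.
\end{definition}

For a prior $\pi$, the Bayes estimate of the loss of the posterior mean is $\hat L_\pi(x)=\operatorname{tr}\operatorname{Cov}(\theta|x)$. Since $W_h$ is affine in $L$, every pair satisfies
\begin{equation}\label{posterior}
\E(W_h|x)\ge h\big(\E(L|x)\big)\ge h\big(\hat L_\pi(x)\big).
\end{equation}

\begin{example}
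For $\Theta=\R^d$ and the prior $N_d(0,nI_d)$, one has $\hat L_\pi=nd/(n+1)$. Hence $M_h=h(d)$ and $G_h=0$. This is Example 8 of \citet{AM2023}.
\end{example}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Since $\phi(x)/\bar\Phi(x)\ge x$,
\begin{equation}\label{mills}
\bar\Phi(x+y)\le e^{-xy}\,\bar\Phi(x)\qquad (x,y\ge0).
\end{equation}
We use two facts about $Z\sim N_d(0,I_d)$. The Gaussian isoperimetric inequality \citep{Borell1975} states that, for a Borel set $A$ and $\eta\ge0$,
\begin{equation}\label{iso}
\Prob(Z\in A)\ge\bar\Phi(y)\quad\Longrightarrow\quad
\Prob\big(\operatorname{dist}(Z,A)\le\eta\big)\ge\bar\Phi(y-\eta).
\end{equation}
The inequality of \citet{Maurey1991} states that, for measurable $f,g\ge0$,
\begin{equation}\label{maurey}
f(z)\le g(z')+\tfrac14\|z-z'\|^2\ \text{ for all }z,z'
\quad\Longrightarrow\quad \E e^{f(Z)}\;\E e^{-g(Z)}\le1 .
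\end{equation}
We also use the minimax theorem \citep{Wald1950}: for compact $\Theta$, each of $R$ and $R_1$ is the Bayes risk of a least favourable prior, and in the case of $R$ the posterior mean under that prior is minimax.

\section{Aggregated estimators}

The first lemma is a version of the $Q$-aggregation inequality of \citet{DRZ2012} for a general measure $\nu$. We include a proof in the Appendix.

\begin{lemma}\label{lemagg}
Let $Y\sim N_d(\vartheta,\eps^{-1}I_d)$ and $\lambda=\eps/4$. For each probability measure $\nu$ on $\R^d$ there is an estimator $\mathcal A(\nu,Y)$ such that, for all $\vartheta\in\R^d$,
\[
\E\, e^{\lambda\|\mathcal A(\nu,Y)-\vartheta\|^2}\le e^{\lambda S(\nu)},
\qquad\text{where}\quad
S(\nu)=-\frac1\lambda\log\int e^{-\lambda\|u-\vartheta\|^2}\,d\nu(u).
\]
In particular, $\E\|\mathcal A(\nu,Y)-\vartheta\|^2\le S(\nu)$.
\end{lemma}

We apply it as follows. For $0<\eps\le2$, set
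\[
c=(1+2\eps)^{-1/2},\qquad s^2=\frac{\eps}{1+\eps},\qquad \lambda=\frac\eps4,\qquad \vartheta=c\theta .
\]
If $\Theta$ is star-shaped and $\theta\in\Theta$, then $\vartheta\in\Theta$. Let $N,N'\sim N_d(0,I_d)$ be independent of each other and of $X$. The vectors
\[
U=c(X+sN')\sim N_d\big(\vartheta,(1+\eps)^{-1}I_d\big),\qquad
Y=c(X-N'/s)\sim N_d(\vartheta,\eps^{-1}I_d)
\]
are independent, and $U+sN\sim N_d(\vartheta,I_d)$.

When $\nu$ depends on $U$ only, Lemma \ref{lemagg} applies conditionally on $U$, and $\mathcal A(\nu,Y)/c$ estimates $\theta$ with loss $(1+2\eps)\|\mathcal A(\nu,Y)-\vartheta\|^2$. Averaging over $N'$ gives a nonrandomized estimator whose risk is no larger under any convex loss.

For an estimator $\delta$, let $\nu_\delta$ be the conditional distribution of $\delta(U+sN)$ given $U$. It can be computed without knowing $\theta$. To analyze it, fix $\theta$, put $Z=\sqrt{1+\eps}\,(U-\vartheta)\sim N_d(0,I_d)$, and define
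\[
\ell_\delta(z,N)=\big\|\delta\big(\vartheta+z/\sqrt{1+\eps}+sN\big)-\vartheta\big\|,
\]
\[
S_\delta(z)=-\frac1\lambda\log\E_N\, e^{-\lambda\ell_\delta^2(z,N)},\qquad
T_\delta(z)=-\frac2\lambda\log\E_N\, e^{-\lambda\ell_\delta^2(z,N)/2}.
\]
Then $S(\nu_\delta)=S_\delta(Z)$, and $\ell_\delta(Z,N)$ is distributed as $\|\delta(X)-\vartheta\|$ under the parameter $\vartheta$.

\begin{lemma}\label{lemboost}
Let $0<\eps\le2$, $\kappa=\eps^2/16$, and let $\delta$ be any estimator.
\begin{enumerate}
\item[\bf(a)] For all $z,z'\in\R^d$, we have $S_\delta(z)\le T_\delta(z')+4\|z-z'\|^2/\eps^2$.
\item[\bf(b)] There is an estimator $\delta^*$ such that, for all $\theta\in\R^d$,
\[
\E_\theta\, e^{\kappa c^2\|\delta^*(X)-\theta\|^2}\ \cdot\ \E_{c\theta}\, e^{-\kappa\|\delta(X)-c\theta\|^2}\le1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the Gaussian case of the Harnack inequality of \citet{Wang1997}. Replacing $z$ by $z'$ amounts to shifting $N$ by $(z'-z)/\sqrt\eps$, and the likelihood ratio of this shift has second moment $e^{\|z-z'\|^2/\eps}$. By the Cauchy--Schwarz inequality,
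\[
e^{-\lambda T_\delta(z')}\le e^{-\lambda S_\delta(z)}\,e^{\|z-z'\|^2/\eps},
\]
which is (a).

For (b), let $\delta^*$ be the average of $\mathcal A(\nu_\delta,Y)/c$ over $N'$. Since $\kappa\le\lambda/2$, Lemma \ref{lemagg} and Jensen's inequality give
\[
\E_\theta\, e^{\kappa c^2\|\delta^*-\theta\|^2}\le\E\, e^{\kappa S_\delta(Z)}
\qquad\text{and}\qquad
\E\, e^{-\kappa\ell_\delta^2(Z,N)}\le\E\, e^{-\kappa T_\delta(Z)}.
\]
By (a), inequality (\ref{maurey}) applies with $f=\kappa S_\delta$ and $g=\kappa T_\delta$, so the product of the two right-hand sides is at most $1$. This also shows that the average defining $\delta^*$ exists.
\end{proof}

The next lemma lets us feed a first moment into these exponential bounds.

\begin{lemma}\label{lemtangent}
If $\ell\ge0$ is a random variable with $\E\ell\le q$, and $\beta q^2\ge3/2$, then $\E e^{-\beta\ell^2}\ge e^{-\beta q^2}$.
\end{lemma}

\begin{proof}
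The function $e^{-\beta x^2}$ is concave on $[0,(2\beta)^{-1/2}]$ and convex afterwards, and $q$ lies in the convex part. The tangent at $q$ is therefore below the function on that part. At $x=0$ the tangent equals $(1+2\beta q^2)e^{-\beta q^2}\le4e^{-3/2}<1$. It is thus below the function at both ends of the concave part, and hence on all of $[0,\infty)$. Its slope is negative, so taking expectations gives the result.
\end{proof}

\section{Minimax findings for Rukhin's loss}

\subsection{A lower bound for star-shaped sets}

By (\ref{W}), $M\ge2R_1$. The quantity $2R_1$ is the minimax value for a statistician who is told the realized loss after choosing $\hat\theta$ and before choosing $\hat L$. Our main result shows that even this information is worth very little.

\begin{theorem}\label{thmmain}
There is an absolute constant $C$ such that, for every $d$ and every star-shaped $\Theta\subset\R^d$,
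\[
0\le G(\Theta)\le 2\big(\sqrt R-R_1\big)\le\min\Big\{12,\ \frac{C}{\sqrt{\log(2+R)}}\Big\}.
\]
\end{theorem}

\begin{proof}
Only the last inequality needs proof. Write $r=\sqrt R$.

\medskip\noindent\emph{Step 1: the bound $12$.}
Let $q>R_1$ with $q\ge5/2$, and choose $\delta$ with $\E_\theta\|\delta-\theta\|\le q$ on $\Theta$. Take $\eps=5/q$, so that $\kappa q^2=25/16$. By Lemma \ref{lemtangent}, Lemma \ref{lemboost}(b) and Jensen's inequality, $\delta^*$ has quadratic risk at most $(1+2\eps)q^2$ on $\Theta$. Hence $r^2\le q^2+10q$. This gives $r\le R_1+5$ if $R_1\ge5/2$, and $r<6$ otherwise. In both cases $2(r-R_1)\le12$.

It now suffices to prove the following for all $r$ larger than an absolute constant:
\begin{equation}\label{claim}
\text{if }\ \rho\in[r-1,r]\ \text{ and }\ \sup_{\theta\in\Theta}\E_\theta\|\delta-\theta\|\le\rho,
\ \text{ then }\ r-\rho\le\frac{313}{\sqrt{\log r}}.
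\end{equation}
Indeed, once $313/\sqrt{\log r}<1$, this rules out $R_1<r-313/\sqrt{\log r}$. Fix such $\delta$ and $\rho$. All asymptotic statements below are as $r\to\infty$, uniformly in $d$, $\Theta$, $\theta$, $\delta$ and $\rho$.

\medskip\noindent\emph{Step 2: an estimator whose loss rarely exceeds $R$ by much.}
Apply Lemma \ref{lemboost}(b), with $\eps_0=r^{-2/3}$, to an estimator with maximum quadratic risk at most $r^2+1$. By Jensen's inequality, the resulting estimator $\delta_0$ satisfies
\[
\E_\theta\, e^{\beta\|\delta_0-\theta\|^2}\le e^{\beta(1+2\eps_0)(r^2+1)}\quad(\theta\in\Theta),
\qquad \beta=\frac{\eps_0^2}{16(1+2\eps_0)} .
\]
Now $(1+2\eps_0)(r^2+1)=r^2+O(r^{4/3})$ and $x_+\le e^{\beta x}/\beta$. Therefore, for large $r$,
\begin{equation}\label{stable}
\sup_{\theta\in\Theta}\E_\theta\big(\|\delta_0-\theta\|^2-r^2-r^{7/5}\big)_+
\le\beta^{-1}e^{-(1+o(1))r^{1/15}/16}\le1 .
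\end{equation}

\medskip\noindent\emph{Step 3: aggregating $\delta$ with $\delta_0$.}
We use the construction of Section 3 again, now with
\[
\eps=\frac{312}{r\sqrt{\log r}},\qquad
\nu=\Big(1-\frac1r\Big)\nu_\delta+\frac1r\,\nu_{\delta_0}.
\]
Put $B=r+r^{2/5}$ and fix $\theta\in\Theta$. Keeping only the first component of $\nu$ gives
\[
S(\nu)\le S_\delta(Z)+\frac{2}{\lambda r}.
\]
Keeping only the second, and using $S_{\delta_0}\le\E_N\ell_{\delta_0}^2$, $\lambda^{-1}\log r\le r^{7/5}$ and $B^2\ge r^2+2r^{7/5}$, gives
\[
S(\nu)\le S_{\delta_0}(Z)+\frac{\log r}{\lambda}
\le B^2+\E_N\big(\ell^2_{\delta_0}(Z,N)-r^2-r^{7/5}\big)_+ .
\]
By (\ref{stable}) at the point $\vartheta\in\Theta$, it follows that
\begin{equation}\label{cap}
\E\, S(\nu)\le B^2-\E\big(B^2-S_\delta(Z)\big)_++O\big(\sqrt{\log r}\big).
\end{equation}

\medskip\noindent\emph{Step 4: the isoperimetric gain.}
Let $\bar\ell(z)=\E_N\ell_\delta(z,N)$ and $A_v=\{z:\bar\ell(z)\le B-v\}$ for $0<v<B$. Since $\E\bar\ell(Z)\le\rho$,
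\[
\int_0^B\Prob(Z\in A_v)\,dv=\E\big(B-\bar\ell(Z)\big)_+\ge B-\rho .
\]
Multiplying $\Prob(Z\in A_v)$ by a constant at most $1$, we obtain a nonincreasing function $p$ with
\[
0\le p(v)\le\Prob(Z\in A_v),\qquad \int_0^Bp(v)\,dv=B-\rho\le2r^{2/5}.
\]

Let $v\le B/4$. Then $\lambda(B-v)^2/2\ge3/2$ for large $r$, so Lemma \ref{lemtangent} gives $T_\delta\le(B-v)^2$ on $A_v$. By Lemma \ref{lemboost}(a), every $z$ within distance $\eps v/2$ of $A_v$ satisfies
\[
S_\delta(z)\le(B-v)^2+v^2=B^2-2v(B-v).
\]
Write $P(v)=\Prob(\operatorname{dist}(Z,A_v)\le\eps v/2)$. Integrating the tail probabilities of $B^2-S_\delta(Z)$ over the levels $2v(B-v)$, we get
\begin{equation}\label{layers}
\E\big(B^2-S_\delta(Z)\big)_+\ge\int_0^{B/4}(2B-4v)\,P(v)\,dv .
\end{equation}

Suppose that $\sqrt r\le v\le B/4$ and $p(v)>0$. By monotonicity, $p(v)\le2r^{2/5}/v\le2r^{-1/10}$. Hence $p(v)=\bar\Phi(y)$ with $y\ge(1+o(1))\sqrt{(\log r)/5}$. Since $\eps v=o(1)$, we have $y-\eps v/2\ge\frac13\sqrt{\log r}$ for large $r$. By (\ref{iso}) and (\ref{mills}),
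\[
P(v)\ge p(v)\exp\Big(\frac{\eps v\sqrt{\log r}}{6}\Big)=p(v)\,e^{52v/r}\ge p(v)\Big(1+\frac{52v}{B}\Big).
\]
As $2B-4v\ge B$, the integrand in (\ref{layers}) is then at least $(2B+48v)p(v)$. This also holds trivially when $p(v)=0$.

For $v<\sqrt r$, the bound $P(v)\ge p(v)$ shows that the integrand is at least $(2B+48v)p(v)-52\sqrt r\,p(v)$. Moreover, since $p$ is nonincreasing,
\[
48\int_0^{B/4}v\,p(v)\,dv\ge\tfrac32B^2p(B/4)\ge2B\int_{B/4}^Bp(v)\,dv .
\]
Combining these bounds in (\ref{layers}) yields
\begin{equation}\label{gain}
\E\big(B^2-S_\delta(Z)\big)_+\ge2B(B-\rho)-104\,r^{9/10}.
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
We have $B^2-2B(B-\rho)=\rho^2-(B-\rho)^2\le\rho^2$. So (\ref{cap}) and (\ref{gain}) give $\E S(\nu)\le\rho^2+O(r^{9/10})$ for every $\theta\in\Theta$. By Lemma \ref{lemagg}, the estimator $\mathcal A(\nu,Y)/c$ has quadratic risk at most $(1+2\eps)\E S(\nu)$. Consequently
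\[
r^2\le(1+2\eps)\big(\rho^2+O(r^{9/10})\big)\le\rho^2+\frac{624\,r}{\sqrt{\log r}}+O(r^{9/10}).
\]
Dividing $r^2-\rho^2$ by $r+\rho\ge2r-1$ proves (\ref{claim}).
\end{proof}

One consequence is that an approximate form of the constancy condition of \citet{AM2023} holds automatically.

\begin{corollary}
Every compact star-shaped $\Theta$ carries a prior $\pi$ such that, under the marginal distribution of $X$,
\[
\E\Big(\sqrt{\hat L_\pi(X)/R}-1\Big)^2\le\frac{C}{\sqrt{R\log(2+R)}} .
\]
\end{corollary}

\begin{proof}
Let $\pi$ be least favourable for the loss $\|\hat\theta-\theta\|$. Then $\E\hat L_\pi\le R$ and $\E\hat L_\pi^{1/2}\ge\E\|\theta-\E(\theta|X)\|\ge R_1$. The left-hand side is therefore at most $2(\sqrt R-R_1)/\sqrt R$.
\end{proof}

\subsection{Simplex models}

All our extremal examples come from one family. Let $a\to\infty$, and let $t$ and $b\ge0$ depend on $a$, with $|t|\le2\sqrt{\log a}$ and $b^2\le2a^3$. Put
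\[
\eta=a^{-1/2},\qquad \tau=a+t,\qquad n=1+\lceil1/\bar\Phi(\tau)\rceil .
\]
For an integer $k$, let $e_i$ and $e_{ij}$ be the standard basis vectors of $\R^n$ and $\R^{nk}$, and set
\[
V_a=\{(ae_i,be_{ij}):i\le n,\ j\le k\},\qquad \Theta_a=\operatorname{conv}V_a .
\]
The coordinates of $X$ are written $X_i$ and $X_{ij}$. Let $D$ be the event $\{\max_iX_i>\tau+\eta\}$. Define $\hat\theta_a=(ae_{\hat\imath},0)$ on $D$, where $\hat\imath$ maximizes $X_i$, and $\hat\theta_a=0$ off $D$.

For $\theta\in\Theta_a$, let $a-u$ be the largest of its first $n$ coordinates, so that $0\le u\le a$. By symmetry we take it to be the first coordinate, and we write
\[
q(u)=\Prob_\theta(X_1>\tau+\eta)=\bar\Phi(t+\eta+u).
\]

\begin{lemma}\label{lemsimplex}
For a suitable $k=k(a)$, the following hold.
\begin{enumerate}
\item[\bf(a)] $b^2+a^2\Phi(t-2\eta)-o(1)\le R(V_a)\le R(\Theta_a)\le a^2+b^2$.
\item[\bf(b)] For $\theta\in\Theta_a$, the loss $L$ of $\hat\theta_a$ is at most $2a^2+b^2$. Outside an event of probability $O(e^{-\sqrt a})$, uniformly in $\theta$, the event $D$ coincides with $\{X_1>\tau+\eta\}$, and
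\[
L\le2u^2+b^2(1-u/a)\ \text{ on }D,\qquad L\le(a^2+b^2)(1-u/a)\ \text{ off }D .
\]
\end{enumerate}
\end{lemma}

The proof is in the Appendix. We can now show that the order in Theorem \ref{thmmain} cannot be improved, even for convex sets.

\begin{theorem}\label{thmsharp}
Let $b=0$, and let $t>0$ solve $2a\phi(t)=1$. The simplices $\Theta_a$ satisfy $R\sim a^2$ and
\[
G(\Theta_a)\ge\frac{1+o(1)}{2\sqrt{\log R}} .
\]
Consequently, as $x\to\infty$, the supremum of $G(\Theta)$ over all dimensions and all convex (or all star-shaped) sets with $R(\Theta)\ge x$ has exact order $1/\sqrt{\log x}$.
\end{theorem}

\begin{proof}
Here $t\sim\sqrt{2\log a}$ and $t\eta\to0$, so $a\bar\Phi(t+O(\eta))\sim1/(2t)$. Lemma \ref{lemsimplex}(a) gives $R\sim a^2$, $t\sim\sqrt{\log R}$, and
\begin{equation}\label{rootR}
2\sqrt R\ge2a-\frac{1+o(1)}{2t}.
\end{equation}
Accompany $\hat\theta_a$ by the report $\hat L=1$ on $D$ and $\hat L=a^2$ off $D$. By Lemma \ref{lemsimplex}(b), the risk under Rukhin's loss is at most
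\begin{multline*}
q(u)(2u^2+1)+(1-q(u))(2a-u)+o(1/a)\\
=2a-\{u+2aq(u)\}+(2u^2+u+1)q(u)+o(1/a).
\end{multline*}
By (\ref{mills}), $q(u)\le\bar\Phi(t)e^{-tu}$, so $(2u^2+u+1)q(u)=O(1/a)$ uniformly in $u$. The term in braces is nondecreasing in $u$, because $2a\phi(t+\eta+u)\le1$. It is therefore at least $2aq(0)\sim1/t$.

Thus $M\le2a-(1+o(1))/t$, and comparison with (\ref{rootR}) gives the lower bound on $G$. The last assertion follows from this and Theorem \ref{thmmain}.
\end{proof}

\begin{example}[Sets that are not star-shaped]
Take $b=0$, fix $t\in\R$, and let the parameter set be the vertex set $V_a$. Then $R\ge(\Phi(t)+o(1))a^2$. Since $u=0$ on $V_a$, the pair just used has maximum risk at most $(2\Phi(t)+o(1))a$. Hence
\[
\limsup_{a\to\infty}\frac{M(V_a)}{2\sqrt{R(V_a)}}\le\sqrt{\Phi(t)},
\]
which is arbitrarily small for $t$ negative enough. Without a condition on $\Theta$, a data-dependent report can save almost all of $2\sqrt R$, even as $R\to\infty$.
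\end{example}

\section{Minimaxity for general Rukhin-type losses}

\subsection{A bound that is uniform in the generator}

Under Rukhin's loss, the largest relative saving $G/(2\sqrt R)$ has order $(R\log R)^{-1/2}$. A generator that bends sharply near $R$ allows more.

\begin{theorem}\label{thmgeneral}
\begin{enumerate}
\item[\bf(a)] For every star-shaped $\Theta$ and every $h\in\mathcal H$, we have $G_h(\Theta)\le7R^{-1/3}h(R)$.
\item[\bf(b)] There are convex sets $\Theta$ with $R\to\infty$, and generators $h\in\mathcal H$ depending on $\Theta$, for which $G_h(\Theta)\ge\frac1{13}R^{-1/3}h(R)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $M_h\ge0$, we may assume $R\ge1$. Suppose that a pair has maximum risk at most $(1-\alpha)h(R)$, with $\alpha>0$. By (\ref{W}) and the properties of $h$, we have $W_h\ge h(R)\min(L/R,1)$. Hence $\E_\theta(R-L)_+\ge\alpha R$ on $\Theta$. For $\eps$, $c$ and $\kappa$ as in Lemma \ref{lemboost}, it follows that
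\[
\E_\theta\, e^{\kappa(R-L)}\ge\E_\theta\, e^{\kappa(R-L)_+}-1\ge e^{\kappa\alpha R}-1 .
\]
The estimator $\delta^*$ of Lemma \ref{lemboost}(b) has maximum quadratic risk at least $R$, so Jensen's inequality gives $e^{\kappa(c^2-1)R}(e^{\kappa\alpha R}-1)\le1$. Since $1-c^2\le2\eps$, we obtain $e^{\kappa\alpha R}\le2e^{2\eps\kappa R}$, that is,
\[
\alpha\le2\eps+\frac{16\log2}{\eps^2R}.
\]
The choice $\eps=2R^{-1/3}$ gives $\alpha\le(4+4\log2)R^{-1/3}\le7R^{-1/3}$.

(b) Take $\Theta_a$ with $t=0$ and $b^2=2a^3$, and put $H=b^2+a^2/2$. Let $h(y)=y$ for $y\le H-1$ and $h(y)=(y+H)/2$ for $y\ge H+1$, with $h'$ linear in between. By Lemma \ref{lemsimplex}(a),
\[
H-o(a^2)\le h(R)\le R\sim2a^3 .
\]
Accompany $\hat\theta_a$ by $\hat L=H-1$ on $D$ and $\hat L=H+1$ off $D$. Then $W_h-H$ equals $L-H$ on $D$ and $(L-H)/2$ off $D$. Outside the exceptional event of Lemma \ref{lemsimplex}(b), these two quantities are at most $-a^2/2$ and $a^2(1/4-u)$, respectively. Since $q(u)\le1/2$,
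\[
\E_\theta W_h-H\le a^2\big\{\tfrac14-\tfrac34q(u)-\tfrac12u\big\}+o(1).
\]
The term in braces is nonincreasing in $u$, because $\frac34\phi<\frac12$, and its value at $u=0$ tends to $-1/8$. Hence $G_h\ge(1+o(1))a^2/8$, and
\[
\frac{G_h}{h(R)}\ge\frac{1+o(1)}{16a}=\frac{2^{1/3}+o(1)}{16}\,R^{-1/3}.
\]
This proves (b), as $2^{1/3}/16>1/13$.
\end{proof}

\subsection{Exact minimaxity of a constant report}

We finish by identifying the convex sets on which the conclusion of \citet{AM2023} holds with no error at all. The sufficiency part follows the usual pattern for large restricted parameter spaces \citep[e.g.,][]{MS2012}. The new point is necessity.

\begin{theorem}\label{thmexact}
Let $\Theta\subset\R^d$ be convex with nonempty interior, and let $h\in\mathcal H$ be twice continuously differentiable with $h''<0$. Then $G_h(\Theta)=0$ if and only if $\Theta$ contains balls of arbitrarily large radius.
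\end{theorem}

\begin{proof}
Suppose that $\Theta$ contains such balls, and consider uniform priors on them. The posterior is $N_d(X,I_d)$ truncated to the ball. As the radius grows, the distance from $X$ to the complement of the ball tends to infinity in probability, so $\hat L_\pi(X)\to d$ in probability. By (\ref{posterior}), $M_h\ge h(d)\ge h(R)$.

Now suppose that $\Theta$ does not contain arbitrarily large balls, and place the origin in its interior.

\medskip\noindent\emph{Step 1: reduction to a cylinder.}
We first note that a convex set with nonempty interior, on which no nonzero linear functional is bounded in absolute value, contains arbitrarily large balls. Indeed, the widths of its intersections with growing balls increase to infinity in each direction, and hence uniformly, by compactness of the sphere. By John's ellipsoid theorem, the inradius of a convex body in $\R^d$ is at least $1/(2d)$ times its smallest width.

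The subspace $F=\{v:\sup_{\theta\in\Theta}|\langle v,\theta\rangle|<\infty\}$ is therefore nonzero. Let $K$ be the closure of the projection of $\Theta$ on $F$, and let $j=\dim F^\perp$. Then $K$ is a compact convex neighbourhood of $0$ in $F$, and $\Theta\subset K\times F^\perp$. We claim that
\begin{equation}\label{cylinder}
R(\Theta)\ge R_0:=R(K)+j .
\end{equation}

Choose $\omega>0$ with $(-\omega K)\times\{0\}\subset\Theta$. By convexity, $(x,y)\in\Theta$ implies $(0,\omega y/(1+\omega))\in\Theta$. So a functional in $F^\perp$ that is bounded on $\Theta\cap F^\perp$ is bounded on $\Theta$, and is therefore zero. Thus $\Theta\cap F^\perp$ contains arbitrarily large balls of $F^\perp$.

For $0<\gamma<1$, the set $\gamma K$ lies in the convex hull of finitely many points of the projection of $\Theta$. Hence each $x\in\gamma K$ has a lift $(x,y_x)\in\Theta$, with $y_x$ bounded uniformly in $x$. Combine these lifts, with weight $\gamma$, and the balls just found, with weight $1-\gamma$. This shows that $\Theta$ contains the product of $\gamma^2K$ with arbitrarily large balls of $F^\perp$. Product priors then give $R(\Theta)\ge R(\gamma^2K)+j$. Also $R(\gamma^2K)\ge\gamma^4R(K)$, by rescaling and because additional noise cannot reduce a minimax risk. Letting $\gamma\to1$ proves (\ref{cylinder}).

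\medskip\noindent\emph{Step 2: a perturbation.}
Write $X=(X',X'')$ and $\theta=(\theta',\theta'')$ in $F\times F^\perp$. Let $\delta$ be the posterior mean under a least favourable prior on $K$. It is smooth and bounded, and its maximum risk on $K$ is $R(K)>0$. By the divergence theorem on large balls, a bounded vector field cannot have constant positive divergence. We can therefore choose a smooth, compactly supported $\psi\ge0$ on $F$ such that
\[
g=\psi\cdot\{\dv\delta-R(K)\}
\]
is not identically zero. Note that $h'(R_0)>0$, and define
\[
f(x)=-\frac{h''(R_0)}{2h'(R_0)}\big\{\nabla g(x)+g(x)(\delta(x)-x)\big\}.
\]
For small $\alpha\ge0$, consider the pair
\[
\hat\theta=\big(\delta(X')+\alpha f(X'),\,X''\big),\qquad \hat L=R_0+\alpha g(X').
\]
Its risk depends only on $(\alpha,\theta')$. At $\alpha=0$ the risk is at most $h(R_0)$, and its derivative in $\alpha$ is
\begin{equation}\label{derivative}
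h''(R_0)\,\E\big[g\{\|\delta-\theta'\|^2-R(K)\}\big]+2h'(R_0)\,\E\langle f,\delta-\theta'\rangle .
\end{equation}
Stein's identity, applied to $\E[g\langle X'-\theta',\delta-\theta'\rangle]$, gives
\[
\E\big[g\|\delta-\theta'\|^2\big]=\E[g\dv\delta]+\E\big\langle\nabla g+g(\delta-X'),\,\delta-\theta'\big\rangle .
\]
Hence (\ref{derivative}) equals $h''(R_0)\,\E[\psi\{\dv\delta-R(K)\}^2]$, which is negative for every $\theta'$. The derivative of the risk is jointly continuous in $(\alpha,\theta')$, and $K$ is compact. For small $\alpha>0$ the maximum risk is therefore strictly less than $h(R_0)$. By (\ref{cylinder}), $G_h(\Theta)>0$.
\end{proof}

\begin{example}
Under Rukhin's loss, a constant report is minimax for nonnegative means, for ordered means, and on any other convex cone with nonempty interior. It is not minimax on a bounded interval, a ball, an ellipsoid or a slab. In the latter cases, Theorem \ref{thmmain} bounds what can be gained.
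\end{example}

\section{Concluding remarks}

For a normal mean with known variance, we have determined the worst-case order of the saving from a data-dependent report of loss on star-shaped sets. It is $1/\sqrt{\log R}$ in absolute terms under Rukhin's loss, and $R^{-1/3}$ in relative terms over all generators in $\mathcal H$. Theorem \ref{thmmain} can also be read without reference to loss estimation: on star-shaped sets, the minimax root mean squared error and the minimax mean Euclidean error differ by an amount that tends to zero as they grow.

We have not tried to optimize the constants, and the exact asymptotic constant in Theorem \ref{thmsharp} remains open. Our results do not cover generators that are unbounded below, such as $h=\log$. It would also be of interest to treat an unknown variance, and restricted Poisson or Gamma models, where Gaussian isoperimetry would need a substitute.

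\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lemagg}}

Let $\mathcal K(\mu)$ be the Kullback--Leibler divergence of a probability measure $\mu$ from $\nu$. We use the Gibbs variational formula
\begin{equation}\label{gibbs}
-\frac1\lambda\log\int e^{-\lambda f}d\nu\le\int f\,d\mu+\frac{\mathcal K(\mu)}\lambda,
\end{equation}
with equality for $d\mu\propto e^{-\lambda f}d\nu$. For $m\in\R^d$, put
\[
f_m(u)=\|Y-u\|^2-\tfrac12\|u-m\|^2,\qquad J(m)=\frac1\lambda\log\int e^{-\lambda f_m}d\nu .
\]
The function $J(m)-\|m\|^2/2$ is finite, smooth and convex. So $J$ has a unique minimizer $\hat m=\mathcal A(\nu,Y)$. By uniqueness, $\hat m$ is jointly measurable in $Y$ and in any variable on which $\nu$ depends measurably. The equation $\nabla J(\hat m)=0$ says that $\hat m$ is the mean of $d\hat\mu\propto e^{-\lambda f_{\hat m}}d\nu$.

Let $d\mu^*\propto e^{-\lambda\|u-\vartheta\|^2}d\nu$, and let $m^*$ be its mean, which does not depend on $Y$. Both $\hat\mu$ and $\mu^*$ have finite moments of all orders. Comparing them in (\ref{gibbs}) with $f=f_{\hat m}$ gives
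\[
\|Y-\hat m\|^2+\frac12\int\|u-\hat m\|^2d\hat\mu+\frac{\mathcal K(\hat\mu)}\lambda
\le\int\|Y-u\|^2d\mu^*-\frac12\|m^*-\hat m\|^2+\frac{\mathcal K(\mu^*)}\lambda .
\]
Substitute $Y=\vartheta+\xi$ and use $S(\nu)=\int\|u-\vartheta\|^2d\mu^*+\mathcal K(\mu^*)/\lambda$. Applying (\ref{gibbs}) once more, we find
\begin{align*}
\|\hat m-\vartheta\|^2-S(\nu)
&\le\int\Big\{2\langle\xi,u-m^*\rangle-\frac12\|u-m^*\|^2\Big\}d\hat\mu-\frac{\mathcal K(\hat\mu)}\lambda\\
&\le\frac1\lambda\log\int\exp\Big\{2\lambda\langle\xi,u-m^*\rangle-\frac\lambda2\|u-m^*\|^2\Big\}d\nu .
\end{align*}
Since $\xi\sim N_d(0,\eps^{-1}I_d)$ and $2\lambda^2/\eps=\lambda/2$, the last integral has expectation $1$. This proves the exponential bound, and Jensen's inequality gives the second assertion. \qed

\subsection{Proof of Lemma \ref{lemsimplex}}

(a) The estimator $0$ gives the upper bound. For the lower bound, draw the pair $(i,j)$ uniformly. Let $p_{ij}$ be its posterior probabilities, and let $p_i=\sum_jp_{ij}$. The Bayes risk is
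\[
a^2\Big(1-\E\sum_ip_i^2\Big)+b^2\Big(1-\E\sum_{i,j}p_{ij}^2\Big)
=a^2(1-\E_{11}p_1)+b^2(1-\E_{11}p_{11}),
\]
by symmetry, where $\E_{11}$ denotes expectation when the true pair is $(1,1)$.

Now $p_{ij}\propto e^{aX_i+bX_{ij}}$. For fixed $a$ and $k\to\infty$, the law of large numbers gives $k^{-1}\sum_je^{bX_{ij}}\to e^{b^2/2}$ for each $i$. Hence $p_{11}\to0$ and $p_1\to e^{aX_1}/\sum_ie^{aX_i}$ in probability.

The latter limit is at most $e^{-a\eta}=e^{-\sqrt a}$, unless $X_1>\tau-2\eta$ or $\max_{i\ge2}X_i\le\tau-\eta$. The first event has probability $\bar\Phi(t-2\eta)$. By (\ref{mills}), the second has probability at most
\[
\exp\{-(n-1)\bar\Phi(\tau-\eta)\}\le\exp\{-e^{\eta(\tau-\eta)}\}=O(e^{-\sqrt a}).
\]
Taking $k(a)$ large enough proves (a).

(b) Write $\theta=(\xi,bw)$, where $(w_{ij})$ is a probability vector and $\xi_i=a\sum_jw_{ij}$. Thus $\xi_1=a-u$, $\sum_{i\ge2}\xi_i=u$, and $\xi_i\le a/2$ for $i\ge2$. The exceptional event is $\{\max_{i\ge2}X_i>\tau+\eta\}$. For large $a$, the function $x\mapsto\bar\Phi(\tau+\eta-x)$ is convex on $[0,a/2]$, and is there at most $\bar\Phi(\tau+\eta)+(2x/a)\bar\Phi(a/3)$. The exceptional event therefore has probability at most
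\[
n\bar\Phi(\tau+\eta)+2\bar\Phi(a/3)\le3e^{-\tau\eta}+2\bar\Phi(a/3)=O(e^{-\sqrt a}).
\]
Outside it, $D=\{X_1>\tau+\eta\}$ and $\hat\imath=1$ on $D$. The bounds on $L$ follow from
\[
\|\xi-ae_1\|^2\le2u^2,\qquad \|\xi\|^2\le a(a-u),\qquad \|w\|^2\le\max_{i,j}w_{ij}\le1-u/a,
\]
together with $\|\xi-ae_i\|^2\le2a^2$ for all $i$. \qed

\end{document}
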